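# Rapid Feasibility Detection for Systems of Quadratic Forms under a Nearly Optimal Spectral Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**
We consider $m$ equality constraints $x^\top Q_ix=b_i$ in $n$ real variables. A local method may declare such a system infeasible although it has a solution, and the semidefinite relaxation may be feasible although the system is not. Each nonzero solution $X$ of the relaxation carries a computable number $\chi(X)$, which we call its leverage. Barvinok and Rudelson proved that the system is solvable when $\chi(X)$ is at most a small constant times $1/m$. We show that $1/m$ is the order at which infeasible local minimizers of the constraint violation can first appear, but that solvability persists whenever $\chi(X)\le c_0/\log(2m)$, for an absolute constant $c_0>0$. This is optimal up to the logarithm: with leverage at most $3/2$, the system can be infeasible, and deciding feasibility is NP-hard. The proof is constructive. Given $X$ satisfying the new bound, a randomized algorithm in exact arithmetic takes $O(\log n)$ expected iterations of polynomial cost to reach a point from which Newton's method converges quadratically to a solution. It follows that every semidefinite system of $m$ equations with a nonzero solution $X$ has an exact solution of rank $O(1+\chi(X)\log(2m))$.

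**Keywords** Quadratic constraints · Infeasibility detection · Semidefinite relaxation · Rank reduction

## 1 Introduction

A nonlinear solver that stops at an infeasible stationary point leaves its user with a difficult question: are the constraints inconsistent, or was the starting point badly chosen? The distinction matters in branch-and-bound methods, where a node may be discarded only in the first case. A fast local rate of convergence does not help to make it.

In this paper, we study this question for constraints given by quadratic forms, without any convexity assumption. If the semidefinite relaxation of the constraints is strongly infeasible, a vector of multipliers proves that they are inconsistent. The difficulty lies on the other side. We ask when feasibility of the relaxation guarantees a solution, and how to reach it in the presence of infeasible local minimizers of the violation.

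Rapid convergence to infeasible stationary points was obtained for sequential quadratic programming by Byrd et al. [2] and Burke et al. [3], for an augmented Lagrangian method by Armand and Tran [1], and for an interior point method by Dai et al. [4]. As noted in [1], such a limit can occur on a feasible problem, and one is then left to try another starting point. For convex problems the limit has a global meaning, see Andrews et al. [5]. For quadratic problems, much work concerns exact relaxations or relaxations with solutions of low rank, see e.g. [6,7]. In general, a feasible relaxation has a solution of rank at most $\sqrt{2m}$ [8,9], and rank $O(\log m)$ suffices to satisfy positive semidefinite forms up to a constant factor [10]. The solvability of quadratic systems is also related to the inertia of the linear combinations of the forms, see Agrachev and Lerario [11]. Random homogeneous systems are treated by Montanari and Subag [13].

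The closest result is due to Barvinok and Rudelson [12]. They change variables so that a solution $X$ of the relaxation becomes the identity, take an orthonormal basis $A_1,A_2,\dots$ of the span of the forms, and consider $\chi(X)=\|\sum_iA_i^2\|$. They prove that the system is solvable if $\chi(X)\le\eta_0/m$, for an absolute constant $\eta_0$. Their Fourier-analytic proof does not produce the solution, and their condition allows only $O(\sqrt n)$ independent equations. We know of no later improvement of the order $1/m$.

Our results distinguish three scales of the leverage.

- If $2(m-1)\chi(X)\le1$, the violation has no infeasible second-order stationary point. Just above $1/(m-2)$, it can have a nondegenerate infeasible local minimizer (Propositions 3.1 and 6.1).
- **If $\chi(X)\le c_0/\log(2m)$, the system has a nonzero solution.** Given $X$, a relative residual $\varepsilon$ is reached in $O(\log n+\log\log(1/\varepsilon))$ expected iterations (Theorem 5.1). The condition allows a number of independent equations of order $n/\log n$.
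- If only $\chi(X)\le3/2$, the system may be infeasible, and deciding this is NP-hard (Proposition 6.2).

The algorithm takes Gaussian steps in the null space of the Jacobian, where quadratic forms are additive, a classical observation. Choosing the covariance of each step by a semidefinite program is an idea of Bansal [14] in discrepancy theory. The main difficulty is to prove that these programs remain feasible. We do so through a nuclear norm estimate, which adapts to matrices the entropy argument of Bourgain et al. [15], and through a self-improving bound on the Jacobian at a Gaussian point.

Section 2 gives the notation and the cited probabilistic tools, and Sect. 3 describes the algorithm. Its global and asymptotic behavior are analyzed in Sects. 4 and 5. Consequences and examples are given in Sect. 6, and open questions in Sect. 7.

## 2 Notation

The space $\mathbb S^n$ of real symmetric matrices has the scalar product $\langle M,N\rangle=\operatorname{tr}MN$. The Euclidean and operator norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$ and the nuclear norm $\|\cdot\|_*$. We set $\sigma_{\min}(M)=\min_{\|y\|=1}\|My\|$. The letter $C$ denotes an absolute constant whose value may change. The vectors $g,g'\in\mathbb R^n$ and $\xi\in\mathbb R^m$ are independent and standard Gaussian. We use five standard facts.

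**(F1)** If $u,v$ are centered Gaussian vectors with $\operatorname{Cov}u\preceq\operatorname{Cov}v$, then $\mathbb E\,p(u)\le\mathbb E\,p(v)$ for every seminorm $p$. This follows from Jensen's inequality.

**(F2)** If $\beta$ is a symmetric bilinear map with values in a normed space, then
$$\mathbb E\|\beta(g,g)-\mathbb E\beta(g,g)\|\le\mathbb E\|\beta(g+g',g-g')\|=2\,\mathbb E\|\beta(g',g)\|.$$

**(F3)** Let $M=\sum_k\gamma_kM_k$, with independent standard Gaussian $\gamma_k$ and rectangular matrices $M_k$. Let $V_1=\sum_kM_kM_k^\top$ and $V_2=\sum_kM_k^\top M_k$. The noncommutative Khintchine inequality [16] gives $\mathbb E\|M\|\le C\sqrt p\,\max_i(\operatorname{tr}V_i^p)^{1/(2p)}$ for every integer $p\ge1$. Taking $p=\lceil L\rceil$ with $L\ge1$, we get
$$\|V_1\|,\|V_2\|\le v^2\quad\text{and}\quad\textstyle\sum_k\|M_k\|_F^2\le e^Lv^2\quad\Longrightarrow\quad\mathbb E\|M\|\le C\sqrt L\,v.$$

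**(F4)** A bounded set $S\subset\mathbb R^m$ is covered by at most $\exp(Cw^2/u^2)$ Euclidean balls of radius $u$, where $w=\mathbb E\sup_{y\in S}\xi^\top y$. For any norm $p$, the Euclidean unit ball is covered by at most $\exp(C(\mathbb E\,p(\xi))^2/u^2)$ balls of $p$-radius $u$. These are the Sudakov and dual Sudakov inequalities [17, Sect. 3.3].

**(F5)** If $\phi$ is $\ell$-Lipschitz, then $\mathbb P(\phi(g)>\mathbb E\phi(g)+u)\le\exp(-u^2/(2\ell^2))$ for all $u\ge0$ [17, Sect. 1.1].

## 3 Algorithm

Given $Q_1,\dots,Q_m\in\mathbb S^n$ and $b\in\mathbb R^m$, we consider the system
$$c_i(x):=x^\top Q_ix-b_i=0,\qquad i=1,\dots,m,\tag{P}$$
and its relaxation
$$X\succeq0,\qquad\langle Q_i,X\rangle=b_i,\qquad i=1,\dots,m.\tag{R}$$

Let $X\succeq0$ be nonzero and write $X=TT^\top$, with $T$ of full column rank. Let $A_1,\dots,A_{m'}$ be an orthonormal basis of $\mathcal L=\operatorname{span}\{T^\top Q_iT\}$. The *leverage* of $X$ is
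$$\chi(X):=\Big\|\sum_{i=1}^{m'}A_i^2\Big\|.$$
It depends neither on $T$ nor on the basis. By the Cauchy–Schwarz inequality, every $H\in\mathcal L$ satisfies
$$\|H\|^2\le\chi(X)\|H\|_F^2\le\chi(X)\|H\|\,\|H\|_*.\tag{1}$$

A point $x$ is an *infeasible stationary point* if $c(x)\ne0$ and $\nabla c(x)c(x)=0$. The quadratic convergence result of [1] concerns such points at which the Hessian of $\frac12\|c\|^2$ is positive definite. The next proposition shows that they cannot occur at very small leverage.

**Proposition 3.1** *Assume that (R) has a solution $X\neq0$ with $2(m-1)\chi(X)\le1$. Then there is no infeasible stationary point at which the Hessian of $\frac12\|c\|^2$ is positive semidefinite.*

*Proof* Let $x$ be such a point, $y=c(x)$ and $Q=\sum_iy_iQ_i$. Then $Qx=0$, and $\nabla c(x)$ has rank at most $m-1$. Since $2Q+\nabla c(x)\nabla c(x)^\top\succeq0$, the matrices $Q$ and $H=T^\top QT$ have at most $m-1$ negative eigenvalues. Moreover,
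$$\operatorname{tr}H=b^\top y=x^\top Qx-y^\top c(x)=-\|y\|^2<0.$$
With (1), we obtain $\|H\|_*<2(m-1)\|H\|\le2(m-1)\chi(X)\|H\|_*$, a contradiction. □

For larger leverage, reducing the violation is no longer a safe strategy. To describe the alternative, let $X\ne0$ solve (R), with $\mathcal L\neq\{0\}$. The point $Tz$ solves (P) if and only if $zz^\top-I$ is orthogonal to $\mathcal L$. After renaming the variable and the dimensions, we may therefore work, until Theorem 5.1, with the *normalized system*
$$c(x)=q(x)-b=0,\qquad q(x):=\mathcal A(xx^\top),\qquad b=\mathcal A(I),\tag{2}$$
where $A_1,\dots,A_m\in\mathbb S^n$ are orthonormal and $\mathcal A(Z)=(\langle A_i,Z\rangle)_i$. Define
$$H(y)=\sum_iy_iA_i\quad\text{and}\quad B(x)=[A_1x,\dots,A_mx]=\tfrac12\nabla c(x).$$
Then $\|H(y)\|_F=\|y\|$, $\mathcal A(H(y))=y$, and
$$q(x+d)=q(x)+2B(x)^\top d+q(d).\tag{3}$$

Set $\tau=2^{-16}$ and $h_k=(1-\tau)\tau^k$. Let $\bar k$ be the least integer such that $2\sqrt n\,\tau^{\bar k}\le1/16$.

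**Algorithm 1**

0. Set $k=0$ and $x_0=0$.
1. Let $P_k$ be the orthogonal projector onto $\ker B(x_k)^\top$. Set $e_k=q(x_k)-(1-\tau^k)b$ and
$$\mathcal Z_k=\{Z\in\mathbb S^n:\ \mathcal A(P_k(I+Z)P_k)=b-e_k/h_k\}.$$
2. Apply the inner iterations described below to find $Z_k\in\mathcal Z_k$ with $\|Z_k\|\le1$. If they fail, go to Step 0. Otherwise set $\Sigma_k=h_kP_k(I+Z_k)P_k$.
3. Draw independent vectors from $N(0,\Sigma_k)$ until one of them, $d_k$, satisfies
$$\|H(q(d_k)-\mathcal A(\Sigma_k))\|\le h_{k+1}/4.\tag{4}$$
Set $x_{k+1}=x_k+d_k$ and increase $k$ by one. If $k<\bar k$, go to Step 1.
4. If $\sigma_{\min}(B(x_k))<1/2$, go to Step 0.
5. For $k=\bar k,\bar k+1,\dots$, set $x_{k+1}=x_k+d_k$, where
$$d_k=-\tfrac12B(x_k)\big(B(x_k)^\top B(x_k)\big)^{-1}c(x_k).$$

The inner iterations are projected subgradient steps. They start from the orthogonal projection of $0$ onto $\mathcal Z_k$. While $\|Z\|>1$, they choose $G=\pm uu^\top$ with $\|u\|=1$ and $\langle G,Z\rangle=\|Z\|$, and replace $Z$ by the projection of $Z-G/3$ onto $\mathcal Z_k$. They fail if $\mathcal Z_k$ is empty or if $4n$ steps do not suffice. At $k=0$ they return $Z_0=0$, so that $\Sigma_0=h_0I$.

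Steps 1–3 use only the curvature of the constraints, since the linear term of (3) vanishes. Step 5 is Newton's method with steps of minimal norm. A *run* starts at Step 0 and ends at the next visit to Step 0 or Step 5.

**Lemma 3.1** *For every $k\le\bar k$ reached during a run, $\|H(e_k)\|\le h_k/4$ and $\|c(x_k)\|\le2\sqrt n\,\tau^k$.*

*Proof* We have $e_0=0$. Since $B(x_k)^\top d_k=0$, identity (3) gives
$$e_{k+1}=e_k-h_kb+q(d_k)=q(d_k)-\mathcal A(\Sigma_k).$$
The first inequality thus follows from (4). The second follows from $c(x_k)=e_k-\tau^kb$, $\|b\|\le\|I\|_F=\sqrt n$ and $\|e_k\|=\|H(e_k)\|_F\le\sqrt n\,h_k/4$. □

## 4 Global Convergence Analysis

Throughout this section, $\eta\in\,]0,1]$ is such that
$$\sum_iA_i^2\preceq\eta I\quad\text{and}\quad\delta:=\sqrt{\eta L}\le1,\qquad\text{where }L=\log(em/\eta).\tag{5}$$
In particular, $\|B(x)\|_F\le\sqrt\eta\,\|x\|$. The analysis is based on the seminorm
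$$\nu(x):=\max\{\|H(y)B(x)\|_*:\ \|H(y)\|_*\le1\},$$
which measures the overlap between the gradients of the constraints and the linear combinations of their Hessians. The first lemma shows that it governs the success of Step 2.

**Lemma 4.1** *If $\sigma_{\min}(B(x_k))\ge1/2$ and $\nu(x_k)\le1/16$, then the inner iterations succeed at iteration $k$.*

*Proof* Write $P=P_k$ and $B=B(x_k)$. For $u\in\mathbb R^m$, define the norm
$$|u|:=\min\{\|Z\|:\mathcal A(Z)=u\}=\max\{y^\top u:\|H(y)\|_*\le1\}.$$
The two expressions agree by the duality of the operator and nuclear norms. Note that $|u|\le\|H(u)\|$.

We have $I-P=BB^+$, where the pseudoinverse satisfies $\|B^+\|\le2$. Hence $\|H(I-P)\|_*\le\|H\|_*/8$ for every $H=H(y)$. From $H-PHP=H(I-P)+(I-P)HP$, we deduce that $\|H-PHP\|_*\le\|H\|_*/4$. By duality,
$$|\mathcal A(Z-PZP)|\le\|Z\|/4\qquad\text{for all }Z\in\mathbb S^n.\tag{6}$$

Let $u_0=b-e_k/h_k-\mathcal A(P)$. Lemma 3.1 and (6) with $Z=I$ give $|u_0|\le1/2$. Given $u_j$, choose $W_j$ with $\mathcal A(W_j)=u_j$ and $\|W_j\|=|u_j|$, and set $u_{j+1}=u_j-\mathcal A(PW_jP)$. By (6), $|u_{j+1}|\le|u_j|/4$. Therefore $Z^*=\sum_jW_j$ belongs to $\mathcal Z_k$, and $\|Z^*\|\le2/3$.

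At the first inner iterate, $\|Z-Z^*\|_F^2\le\|Z^*\|_F^2\le4n/9$. Whenever $\|Z\|>1$, we have $\langle G,Z-Z^*\rangle>1/3$, so the next step decreases $\|Z-Z^*\|_F^2$ by more than $2/9-1/9=1/9$. This can happen fewer than $4n$ times. □

We now estimate the relevant quantities at a Gaussian point. In item (ii) below, two successive applications of (F3) would cost an additional factor $\sqrt L$. We avoid it by working in a class of families of matrices that is stable under the argument.

**Lemma 4.2** *Under (5), the following estimates hold.*

(i) $\mathbb E\|H(\xi)\|\le C\delta$.

(ii) $\mathbb E\|B(g)^\top B(g)-I\|\le C\delta$.

(iii) *If $d\sim N(0,\Sigma)$, then* $\mathbb E\|H(q(d)-\mathcal A(\Sigma))\|\le C\delta\|\Sigma\|$.

*Proof* Item (i) is (F3) with $v^2=\eta$, since $\sum_i\|A_i\|_F^2=m\le e^L\eta$.

To prove (ii), consider families $F=(F_1,\dots,F_m)$ of $N\times n$ matrices, with $N$ arbitrary. Write $F(y)=\sum_iy_iF_i$ and $B_F(x)=[F_1x,\dots,F_mx]$. Call $F$ *admissible* if
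$$\|F(y)\|_F\le\|y\|\ \text{ for all }y,\qquad\sum_iF_i^\top F_i\preceq\eta I,\qquad\sum_iF_iF_i^\top\preceq\eta I.$$
The family $(A_i)$ is admissible. Let $K$ be the supremum of $(\mathbb E\|B_F(g)\|^2)^{1/2}$ over all admissible families. It is finite, because $\mathbb E\|B_F(g)\|_F^2\le m$.

For an admissible $F$, define the $nm\times n$ matrices $\hat F_1,\dots,\hat F_m$ by
$$\hat F_lx=\eta^{-1/2}(F_l^\top F_ix)_{i=1}^m.$$
This family is again admissible. Indeed, for all $y$, $x$ and $u=(u_i)\in(\mathbb R^n)^m$,
$$\begin{aligned}
\|\hat F(y)\|_F^2&=\eta^{-1}\sum_i\|F(y)^\top F_i\|_F^2\le\|F(y)\|_F^2\le\|y\|^2,\\
\sum_l\|\hat F_lx\|^2&=\eta^{-1}\sum_{i,l}\|F_l^\top F_ix\|^2\le\sum_i\|F_ix\|^2\le\eta\|x\|^2,\\
\sum_l\|\hat F_l^\top u\|^2&=\eta^{-1}\sum_l\Big\|\sum_iF_i^\top F_lu_i\Big\|^2\le\sum_{i,l}\|F_lu_i\|^2\le\eta\|u\|^2.
\end{aligned}$$

Write $B_F(g)=\sum_kg_kB_k$. Fix $g'$, and put $U=B_F(g')$ and $M_k=U^\top B_k$. Since $\sum_kB_kB_k^\top=\sum_iF_iF_i^\top$, we have
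$$\Big\|\sum_kM_kM_k^\top\Big\|\le\eta\|U\|^2\quad\text{and}\quad\sum_k\|M_k\|_F^2\le m\|U\|^2.$$
Moreover, for all $y$,
$$\sum_k\|M_ky\|^2=\|F(y)^\top U\|_F^2=\eta\|B_{\hat F}(g')y\|^2.$$
We can thus apply (F3) with $v=\sqrt\eta\,(\|B_F(g')\|+\|B_{\hat F}(g')\|)$. Averaging over $g'$ gives $\mathbb E\|B_F(g')^\top B_F(g)\|\le C\delta K$. By (F2), applied to the symmetrization of $(u,w)\mapsto B_F(u)^\top B_F(w)$,
$$\mathbb E\big\|B_F(g)^\top B_F(g)-\mathbb E\,B_F(g)^\top B_F(g)\big\|\le C\delta K.\tag{7}$$
The matrix $\mathbb E\,B_F(g)^\top B_F(g)$ is the Gram matrix of $F$, whose norm is at most one. Taking the supremum over $F$ yields $K^2\le1+C\delta K$, hence $K\le1+C\delta$. Item (ii) is now (7) for the family $(A_i)$, whose Gram matrix is $I$.

For (iii), we may assume that $\|\Sigma\|=1$. Let $d'$ be an independent copy of $d$. By (F2), the expectation is at most $2\,\mathbb E\|H(B(d')^\top d)\|$. Given $d'$, the vector $B(d')^\top d$ is Gaussian with covariance at most $\|B(d')\|^2I$. Two applications of (F1) give the bound $2\,\mathbb E\|B(g)\|\,\mathbb E\|H(\xi)\|\le C\delta$. □

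The next lemma provides the uniform estimate required by Lemma 4.1.

**Lemma 4.3** *Under (5), $\mathbb E\,\nu(g)\le C\delta$.*

*Proof* Write $B=B(g)$ and $S=\{y:\|H(y)\|_*\le1\}$. We first construct nets of $H(S)$. Since $\xi^\top y=\langle H(\xi),H(y)\rangle\le\|H(\xi)\|$ on $S$, Lemma 4.2-(i) and (F4) show that $S$ is covered by at most $\exp(C\delta^2/u)$ Euclidean balls of radius $\sqrt u$. By the second part of (F4), each of them is covered by at most $\exp(C\delta^2/u)$ balls of radius $u$ for the norm $\|H(\cdot)\|$. Take $u=\delta t/4$. For every $t>0$, we obtain a deterministic set $\mathcal N_t\subset\mathbb S^n$ with
$$\log\operatorname{card}\mathcal N_t\le C\delta/t,$$
such that each $H\in H(S)$ satisfies $\|H-H'\|\le\delta t/4$ for some $H'\in\mathcal N_t$.

For a symmetric matrix $H$, let $\Pi_t(H)$ be the spectral projector associated with the eigenvalues of modulus greater than $t$, and let $r_t(H)$ be its rank. Define
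$$D_t=\max_{H'\in\mathcal N_t}\Big(\|\Pi_{t/2}(H')B\|_F-\sqrt{\eta\,r_{t/2}(H')}\Big)_+.$$
For a fixed projector $\Pi$, the function $g\mapsto\|\Pi B(g)\|_F$ is $\sqrt\eta$-Lipschitz, and its second moment is $\langle\Pi,\sum_iA_i^2\rangle\le\eta\operatorname{rank}\Pi$. By (F5) and a union bound,
$$\mathbb ED_t^2\le\int_0^\infty\min\{1,\ e^{-s/(2\eta)}\operatorname{card}\mathcal N_t\}\,ds\le2\eta(1+C\delta/t).\tag{8}$$

Let $H\in H(S)$ and choose $H'\in\mathcal N_t$ as above. Put $\Pi=\Pi_t(H)$, $\Pi'=\Pi_{t/2}(H')$ and $R=(I-\Pi')\Pi$. Then
$$(I-\Pi')(H-H')\Pi=RH-H'R,\qquad\|RH\|\ge t\|R\|,\qquad\|H'R\|\le\tfrac t2\|R\|.$$
It follows that $\|R\|\le\delta/2$. Weyl's inequality for singular values gives $r_{t/2}(H')\le r_{t/4}(H)$. From $\Pi B=\Pi\Pi'B+R^\top B$, we then obtain
$$\|\Pi_t(H)B\|_F\le\sqrt{\eta\,r_{t/4}(H)}+D_t+\tfrac\delta2\sqrt{r_t(H)}\,\|B\|.\tag{9}$$

It remains to sum over the spectral scales. Let $t_j=2^{-j}$ and $J=\lceil\log_2(m/\eta)\rceil\le2L$. Write $|H|=(H^2)^{1/2}$. Since $\|H\|\le\|H\|_*\le1$, a comparison eigenvalue by eigenvalue gives
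$$|H|\preceq t_JI+\sum_{j=1}^Jt_j\Pi_{t_j}(H),\qquad\sum_jt_jr_{t_j}(H)\le2,\qquad\sum_jt_jr_{t_j/4}(H)\le8.$$
The Cauchy–Schwarz inequality for the nuclear norm gives $\|HB\|_*^2\le\|H\|_*\operatorname{tr}(B^\top|H|B)$. We square (9), sum over $j$ and maximize over $H$, to get
$$\nu(g)^2\le t_J\|B\|_F^2+24\eta+3\sum_{j=1}^Jt_jD_{t_j}^2+2\delta^2\|B\|^2.$$
Now $t_J\,\mathbb E\|B\|_F^2=t_Jm\le\eta$, and $\mathbb E\|B\|^2\le C$ by Lemma 4.2-(ii). With (8), we conclude that
$$\mathbb E\,\nu(g)^2\le C(\eta+\eta L\delta+\delta^2)\le C\delta^2.\qquad\square$$

We can now prove that restarts are rare.

**Theorem 4.1** *There is an absolute constant $c_0\in\,]0,1/2]$ with the following property. If $\|\sum_iA_i^2\|\le c_0/\log(2m)$, then each run of Algorithm 1 reaches Step 5 with probability at least $3/4$, and each execution of Step 3 draws at most two vectors on average.*

*Proof* Let $C_0\ge1$ be a constant valid in Lemmas 4.2 and 4.3. With $\eta=c_0/\log(2m)$, we have $L\le\log(e/c_0)+2\log(2m)$, and therefore
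$$\delta^2\le c_0\big(2+\log(e/c_0)/\log2\big).$$
We can thus fix $c_0$, independently of $m$ and $n$, so that $C_0\delta\le\tau/16=2^{-20}$.

At every execution of Step 3, $0\preceq\Sigma_k\preceq2h_kI$. By Lemma 4.2-(iii) and Markov's inequality, a draw violates (4) with conditional probability at most $8C_0\delta/\tau\le1/2$. This proves the second assertion. It also shows that, given the past, the law of the accepted vector $d_k$ is bounded by twice the measure $N(0,\Sigma_k)$.

Consider one run, and set $d_k=0$ for the indices at which it does not execute Step 3. By (F1), every seminorm $p$ satisfies
$$\mathbb E\,p(d_k)\le2\sqrt2\,\tau^{k/2}\,\mathbb E\,p(g).$$
Since $\mathbb E\|B(g)\|\le2$ and $\sqrt\tau=1/256$, we deduce that
$$\mathbb E\sum_{k\ge1}\|B(d_k)\|\le\frac{4\sqrt2}{255}<\frac1{32}\quad\text{and}\quad\mathbb E\sum_{k\ge0}\nu(d_k)\le3C_0\delta.$$
Since $\Sigma_0=h_0I$, we also have $\mathbb E\|h_0^{-1}B(d_0)^\top B(d_0)-I\|\le2C_0\delta$. By Markov's inequality, the three bounds
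$$\sum_{k\ge1}\|B(d_k)\|\le\frac14,\qquad\sum_{k\ge0}\nu(d_k)\le\frac1{16},\qquad\|h_0^{-1}B(d_0)^\top B(d_0)-I\|\le\frac14$$
hold together with probability at least $1-1/8-56\,C_0\delta>3/4$.

On this event, $\sigma_{\min}(B(d_0))\ge(3h_0/4)^{1/2}\ge3/4$. Every iterate $x_k=d_0+\dots+d_{k-1}$ of the run, with $k\ge1$, then satisfies $\sigma_{\min}(B(x_k))\ge1/2$ and $\nu(x_k)\le1/16$. By Lemma 4.1, no restart occurs at Step 2. None occurs at Step 4 either. □

## 5 Asymptotic Analysis

The regularity needed by Newton's method does not have to be assumed, because it is verified at Step 4.

**Lemma 5.1** *Assume that $\|\sum_iA_i^2\|\le1$ and that Step 5 is reached. Then its iterates are well defined and converge to a solution $x^*$ of (2) with $\sigma_{\min}(B(x^*))\ge1/3$. For all $j\ge0$ and $k\ge\bar k$,*
$$\|c(x_{\bar k+j})\|\le4^{-1-2^j}\quad\text{and}\quad\|x_{k+1}-x^*\|\le6\|x_k-x^*\|^2.$$

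*Proof* By Lemma 3.1, $\|c(x_{\bar k})\|\le1/16$. Suppose that $\sigma_{\min}(B(x_k))\ge1/3$ and $\|c(x_k)\|\le1/16$. Then $\|d_k\|\le2\|c(x_k)\|$, and (3) gives $c(x_{k+1})=q(d_k)=B(d_k)^\top d_k$. Hence
$$\|c(x_{k+1})\|\le\|d_k\|^2\le4\|c(x_k)\|^2\le\tfrac14\|c(x_k)\|.$$
As long as these bounds hold, the total length of the Newton steps is at most $2\cdot\frac1{16}\cdot\frac43=\frac16$. Since $\|B(d)\|\le\|d\|$, the smallest singular value stays at least $\frac12-\frac16=\frac13$. By induction, the bounds hold for all $k\ge\bar k$. This proves the convergence and the first estimate.

Next, $\|x_{k+1}-x^*\|\le\frac83\|c(x_{k+1})\|\le\frac83\|d_k\|^2\le\frac13\|d_k\|$. It follows that $\|d_k\|\le\frac32\|x_k-x^*\|$, which gives the second estimate. □

We return to the original data to state the main result. An iteration has *polynomial cost* if its expected number of exact arithmetic operations, symmetric eigenvalue decompositions and standard Gaussian samples is polynomial in $n$ and $m$.

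**Theorem 5.1** *Let $Q_1,\dots,Q_m\in\mathbb S^n$ and $b\in\mathbb R^m$. Assume that (R) has a solution $X=TT^\top\ne0$, with $T$ of full column rank, such that*
$$\chi(X)\le\frac{c_0}{\log(2m)}.\tag{10}$$

(i) *The system (P) has a nonzero solution in the range of $X$. If the matrices $T^\top Q_iT$ are linearly independent, so are the gradients of the constraints at this solution.*

(ii) *Given $X$ and $\varepsilon\in\,]0,1/4]$, a point $x$ with*
$$\|c(x)\|\le\varepsilon\Big(\sum_i\|T^\top Q_iT\|_F^2\Big)^{1/2}$$
*is computed in an expected number of $O(\log(2n)+\log\log(1/\varepsilon))$ iterations of polynomial cost. The implied constant is absolute.*

*Proof* If $\mathcal L=\{0\}$, then $b=0$ and any nonzero vector in the range of $X$ is a solution. Otherwise, the normalized system has at most $m$ equations and at most $n$ variables, so Theorem 4.1 applies to it. The runs are independent and each has at most $\bar k=O(\log(2n))$ iterations. Step 5 is therefore reached almost surely, after at most $4\bar k/3$ iterations on average.

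By Lemma 5.1, the iterates then converge to a solution $z^*$ of the normalized system at which $B(z^*)$ has full column rank. In particular $z^*\ne0$, and $x^*=Tz^*$ is a nonzero solution of (P). If $\sum_iy_iQ_ix^*=0$, then the element $\sum_iy_iT^\top Q_iT$ of $\mathcal L$ annihilates $z^*$, so it is zero. This proves (i).

For any $z$, we have $c_i(Tz)=\langle T^\top Q_iT,zz^\top-I\rangle$. Its modulus is at most $\|T^\top Q_iT\|_F$ times the norm of the normalized residual at $z$. Assertion (ii) thus follows from Lemma 5.1. □

The theorem reproduces the values $\langle Q_i,X\rangle$ exactly. It therefore covers inequalities $x^\top Q_ix\le b_i$ as well. A quadratic form serving as an objective can be included among the $Q_i$, provided that (10) holds for the enlarged family.

## 6 Consequences and Examples

We start with a simple way to bound the leverage.

**Lemma 6.1**

(i) *If $a>0$ and $\|\sum_iy_iQ_i\|_F\ge a\|y\|$ for all $y$, then $\chi(I)\le a^{-2}\|\sum_iQ_i^2\|$.*

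(ii) *If $X\succ0$ has condition number $\kappa$, then $\chi(X)\le\kappa^2\chi(I)$.*

*Proof* Orthonormalize the $Q_i$ by means of their Gram matrix $\Gamma\succeq a^2I$. For all $u$,
$$\sum_i\|A_iu\|^2=\|[Q_1u,\dots,Q_mu]\,\Gamma^{-1/2}\|_F^2\le a^{-2}\sum_i\|Q_iu\|^2,$$
which proves (i). For (ii), let $(A_i)$ be an orthonormal basis of $\operatorname{span}\{Q_i\}$ and apply (i) to the matrices $X^{1/2}A_iX^{1/2}$. One can take $a=\lambda_{\min}(X)$, and the sum of their squares has norm at most $\|X\|^2\chi(I)$. □

For linearly independent forms, taking the trace gives $\chi(I)\ge m/n$. This order is typical. Let the $Q_i$ be independent standard Gaussian elements of $\mathbb S^n$, with $m\le n$. With probability tending to one as $n\to\infty$, one can take $a=n/2$, and $\max_i\|Q_i\|\le C\sqrt n$ [18, Chap. 4]. Hence $\chi(I)\le Cm/n$. Condition (10) at $X=I$ thus holds up to $m$ of order $n/\log n$, against $\sqrt n$ for the condition of [12].

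For fixed forms, the next result gives a two-sided test on the right-hand side. The conditions in (i) and (ii) are semidefinite feasibility problems.

**Corollary 6.1** *Assume that the $Q_i$ are linearly independent and that*
$$\bar\kappa:=\big(c_0/(\chi(I)\log(2m))\big)^{1/2}>1.$$

(i) *If $\sum_iy_iQ_i\succeq0$ and $b^\top y<0$ for some $y$, then (P) is infeasible.*

(ii) *If (R) has a solution with $tI\preceq X\preceq\bar\kappa tI$ for some $t>0$, then (P) is feasible.*

(iii) *If $X\ne0$ is any solution of (R), then (P) is feasible for the right-hand side $b_i+\|X\|\operatorname{tr}Q_i/(\bar\kappa-1)$.*

(iv) *If all the $Q_i$ have zero trace, then (P) has a nonzero solution for every $b$.*

*Proof* For (i), a solution would give $b^\top y=x^\top(\sum_iy_iQ_i)x\ge0$. Item (ii) follows from Lemma 6.1-(ii) and Theorem 5.1. For (iii), apply (ii) to $X+\|X\|I/(\bar\kappa-1)$. For (iv), choose $Z\in\mathbb S^n$ with $\langle Q_i,Z\rangle=b_i$, and apply Theorem 5.1 to $Z+tI$ with $t$ large. □

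When the leverage is not small, it still controls the rank.

**Corollary 6.2** *If $X\ne0$ solves (R), then (R) has a solution of rank at most $p$ for every positive integer $p\ge\chi(X)\log(2m)/c_0$.*

*Proof* The relaxation of the system with matrices $I_p\otimes Q_i$ and right-hand side $b$ has the solution $I_p\otimes X/p$. The corresponding orthonormal basis is $I_p\otimes A_i/\sqrt p$, so the leverage is $\chi(X)/p$. Theorem 5.1 gives a solution $(x_1,\dots,x_p)$, and $\sum_jx_jx_j^\top$ solves (R). □

As an example, prescribe the diagonal of $X$ and its entries on the edges of a graph of maximal degree $\Delta$. Then $\chi(I)=1+\Delta/2$. Any $n$ vectors whose Gram matrix is positive definite with condition number $\kappa$ can therefore be replaced by vectors in dimension $O(\kappa^2(\Delta+1)\log(2n))$, with exactly the same lengths and the same scalar products along the edges. For $X=I$ and a graph containing a clique on $\Delta+1$ vertices, dimension $\Delta+1$ is necessary.

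We now show that the order $1/m$ in Proposition 3.1 is sharp. For large $m$, the following systems satisfy (10), yet they have an infeasible stationary point that satisfies Assumption 3 of [1].

**Proposition 6.1** *For every $m\ge3$ and $\bar\chi>1/(m-2)$, there is a feasible system (P) such that $I$ solves (R), $\chi(I)\le\bar\chi$, and $\frac12\|c\|^2$ has an infeasible stationary point with positive definite Hessian.*

*Proof* Let $j=m-2$ and $\epsilon\in\,]0,1]$. With variables $t\in\mathbb R$ and $v,w_0,\dots,w_j\in\mathbb R^j$, consider
$$\begin{aligned}
\|w_0\|^2+\epsilon^4t^2&=j+\epsilon^4,\\
\|w_i\|^2-\|w_0\|^2+2\epsilon tv_i&=0,\qquad i=1,\dots,j,\\
\|v\|^2-\frac1{2(j+1)}\sum_{i=0}^j\|w_i\|^2&=j/2.
\end{aligned}$$
Each right-hand side is the trace of the corresponding form, and there are solutions with $t=0$. At $\epsilon=0$, the forms are linearly independent and span the same space as $\|v\|^2,\|w_0\|^2,\dots,\|w_j\|^2$, so that $\chi(I)=1/j$. By continuity, $\chi(I)\le\bar\chi$ for small $\epsilon$.

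At the point $v=0$, $w=0$, $t^2=1+j/\epsilon^4$, only the last constraint is violated, and its gradient vanishes. The Hessian of $\frac12\|c\|^2$ in the direction $(\dot t,\dot v,\dot w)$ equals
$$4\epsilon^8t^2\dot t^2+(4\epsilon^2t^2-j)\|\dot v\|^2+\frac j{2(j+1)}\|\dot w\|^2,$$
which is positive definite. □

Finally, the right-hand side of (10) cannot be replaced by a constant greater than one.

**Proposition 6.2** *Among the systems (P) with integer coefficients for which $I$ solves (R) and $\chi(I)\le3/2$, deciding feasibility is NP-hard. For infinitely many $m$, there is an infeasible such system with $\chi(I)=1+1/(m-1)$.*

*Proof* Given positive integers $a_1,\dots,a_N$, consider the $m=2N+1$ equations
$$u_i^2=1,\qquad v_i^2=1,\qquad\sum_ia_iu_iv_i=0.$$
They are solvable if and only if the $a_i$ can be split into two groups with equal sums, which is the NP-complete Partition problem [19]. The identity solves (R). The forms are pairwise orthogonal, and $\chi(I)=1+\max_ia_i^2/(2\|a\|^2)\le3/2$. For the last assertion, take $N$ odd and all $a_i=1$. □

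## 7 Conclusions

For constraints given by quadratic forms, the leverage of a relaxed solution tells how far a verdict of local infeasibility can be trusted. False verdicts at nondegenerate local minimizers become possible at leverage of order $1/m$. Up to $c_0/\log(2m)$, every verdict of infeasibility is false, and Algorithm 1 finds a solution. At leverage $3/2$, the decision problem is NP-hard.

The main open question is whether the logarithm can be removed from (10). It cannot be removed from Lemma 4.2-(ii). Indeed, if the forms are the normalized squared lengths of $m$ disjoint blocks of $1/\eta$ variables, then $\|B(g)\|^2$ is the maximum of $m$ independent normalized chi-square variables, which is unbounded as $m$ grows with $\eta$ fixed. A proof without the logarithm would need a different choice of steps.

The results are theoretical. The constant $c_0$ is very small, the complexity is measured in exact arithmetic, and we report no numerical experiments. The matrix $X$ is an input of the method. Corollary 6.1 gives one way to choose it, but we do not know how to minimize $\chi$ over the solutions of (R). Lastly, constraints with linear terms are not covered, because the usual homogenizing equation $x_0^2=1$ forces $\chi\ge1$.
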